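\documentclass[conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\def\Real{\mathbb R}
\def\eps{\varepsilon}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf About leaderless synchronization of arbitrarily unstable Lipschitz agents in prime form over jointly connected balanced networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note studies consensus among identical, fully actuated agents in prime form with a globally Lipschitz nonlinearity. Each agent measures one noise-free weighted sum of relative outputs. The weights are unknown bounded measurable functions of time, and the graph is balanced and connected only in the average, with no dwell time. Given the number and order of the agents and the Lipschitz and connectivity constants, we construct a deterministic hybrid controller, identical for all agents and driven by a common clock, that achieves global exponential consensus at any prescribed rate. The Lipschitz constant is arbitrary, and no leader, identifiers or additional communication are used. Without balance, no deterministic decentralised controller can in general give this guarantee.
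\end{abstract}

\section{Introduction}
Agents on a switching network can reach consensus even if the network is never connected. For integrators, connectivity in the average is enough \cite{Moreau}, and this extends to linear agents without exponentially unstable modes \cite{SS}. Unstable or chaotic agents, however, drift apart while they are not linked. Casadei, Marconi and Isidori \cite{CMI} synchronize agents in prime form, with any Lipschitz constant, by the leaderless output coupling of \cite{IMC}. In exchange, they ask that connected topologies recur with a long average dwell time. The question left open is whether an arbitrary Lipschitz constant is compatible with connectivity in the average. The results we know of restrict the agents or the graphs, or else enlarge the available information. In \cite{Yang} the full state is exchanged and the Lipschitz constant is below a threshold set by the network, while \cite{Qin} imposes a further geometric condition on the graphs. For linear agents on undirected graphs with a dwell time, \cite{WZF} and the recent \cite{CLH} admit instability up to a bound set by the switching signal. It is possible to go further when there is a leader and the agents also exchange freshness indices \cite{Mitra} or reachability flags \cite{Xu}.

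Here we answer the question affirmatively for balanced graphs, undirected ones included, under the information constraints of \cite{CMI}. All agents run the same deterministic law, and each one sees a single scalar signal. Two mechanisms are combined. A small oscillation on the outputs of some agents lets the others recognise and copy their trajectories, and a dissipation argument shows that the weights cannot imitate this oscillation elsewhere. We then prove that copying can fail only if two agents not yet distinguished receive different measurements. With $N$ agents this happens at most $N-1$ times. Classifying anonymous processors by what they have observed is a classical idea \cite{Angluin,YK}. We also borrow one-bit signalling from \cite{CK}, fitting by majority of inliers from \cite{FB}, and Lyapunov functions built from convex sums and from sums of the largest states from \cite{Willems,HT}. The result is one of solvability: the controller needs a common clock and very large gains, and noise is not considered. Unlike \cite{CMI}, we assume balance, and we show that this assumption cannot simply be dropped.

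\section{Basic facts and problem statement}
The network has $N\ge2$ nodes. The flow of information from $j$ to $k$, called the edge $(k,j)$, has a measurable weight $a_{kj}:[0,\infty)\to[0,1]$, with $a_{kk}=0$. A graph is \emph{connected} if some node has a directed path to all the others. The weights are \emph{balanced} if $\sum_ja_{kj}=\sum_ja_{jk}$ for every $k$.

The agents are described by
\begin{equation}\label{agent}
\dot w_k=s(w_k)+u_k,\qquad y_k=Cw_k,
\end{equation}
with $w_k,u_k\in\Real^d$ and $y_k\in\Real$. Agent $k$ measures only
\begin{equation}\label{nu}
\nu_k=\sum_{j=1}^Na_{kj}(t)(y_j-y_k).
\end{equation}
We write $\|\cdot\|$ for the maximum norm and set
\[
D(t)=\max_{j,k}\|w_j(t)-w_k(t)\|.
\]
A solution of $\dot w=s(w)$ is called \emph{free}. A \emph{decentralised controller} is a family of deterministic causal maps $\nu_k(\cdot)\mapsto u_k(\cdot)$. It is \emph{anonymous} if the map is the same for all $k$, so that the internal states are also initialised identically. The law $u_k=K\nu_k$ of \cite{CMI} is an example. We look for an anonymous controller that makes $D$ and the inputs decay exponentially.

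Balance will be used through the following standard fact.

\begin{lemma}\label{Lbal}
Let the weights be balanced, let $F:\Real\to\Real$ be convex, and let $\sigma_k$ be a subgradient of $F$ at $y_k$. Then
\begin{equation}\label{breg}
-\sum_k\sigma_k\nu_k=\sum_{k,j}a_{kj}\big[F(y_j)-F(y_k)-\sigma_k(y_j-y_k)\big],
\end{equation}
and every bracket is nonnegative. In particular:
\begin{itemize}
\item[(a)] $\sum_k\nu_k=0$;
\item[(b)] $\sum_{k\in I}\nu_k\le0$ if $y_k\ge y_j$ for all $k\in I$, $j\notin I$;
\item[(c)] $a_{kj}|y_j-y_k|\le2\sum_i|\nu_i|$ for all $k,j$.
\end{itemize}
\end{lemma}
\begin{proof}
Balance gives $\sum_{k,j} a_{kj}(F(y_j)-F(y_k))=0$, hence (\ref{breg}). For (a) take $F(y)=y$. For (b) and (c) take $F(y)=(y-c)^+$, where $c$ separates $I$ from its complement in (b), and $c=(y_j+y_k)/2$ in (c).
\end{proof}

\section{Main assumptions}
\begin{assumption}\label{A1}
We have $s(w)=Sw+B\phi(w)$, where $S$ is the upper shift matrix, $B^T=(0\,\cdots\,0\ 1)$ and $C=(1\ 0\,\cdots\,0)$. The function $\phi$ is globally Lipschitz with constant $\ell\ge1$.
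\end{assumption}

Thus $s$ is also $\ell$-Lipschitz, and $SC^T=0$.

\begin{assumption}\label{A2}
The weights are balanced for almost all $t$.
\end{assumption}

\begin{assumption}\label{A3}
There are $T,\mu_0>0$ such that, for every $t\ge0$, the edges with $\int_t^{t+T}a_{kj}\ge\mu_0$ form a connected graph.
\end{assumption}

Enlarging $T$, we take it to be an integer. We call $(N,d,\ell,T,\mu_0)$ the \emph{data}. An edge is \emph{persistent} in a window of length $T$ if its weight has integral at least $\mu:=\mu_0/N^2$ there. By balance, the total weight across a cut is the same in both directions. Hence, in every window and for every nonempty proper set of nodes $I$, there is a persistent edge $(k,j)$ with $k\notin I$ and $j\in I$.

The static law is inadequate under these assumptions. Take $d=1$, $\phi(w)=\ell w$ and $N=3$, and let the undirected unit links $\{1,2\}$ and $\{2,3\}$, with Laplacians $L_1$ and $L_2$, alternate every unit of time. On the plane $\sum_k w_k=0$ we have $e^{-KL_i}\succeq P_i$ for every real $K$, where $P_i$ is the orthogonal projection on $\ker L_i$. Since ${\rm tr}(P_1P_2)=1/4$, the monodromy matrix has trace at least $e^{2\ell}/4$. If $e^{2\ell}>8$, no gain $K$ gives consensus.

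Two consequences of the prime form will be needed.

\begin{lemma}\label{Lobs}
(a) If $|Ce^{St}\xi|\le\Delta$ on a subset of $[0,1]$ of measure at least $m>0$, then $\|\xi\|\le c_d\Delta/m^{d-1}$, where $c_d$ depends only on $d$.

(b) If $(k,j)$ is persistent in $[0,T]$ and $e$ is the difference of two free solutions, then $\|e(0)\|\le c\int_0^Ta_{kj}|Ce|$, where $c$ depends only on the data.
\end{lemma}
\begin{proof}
(a) The set contains $d$ points at mutual distances at least $m/(2d)$. Apply Lagrange interpolation to $Ce^{St}\xi=\sum_{i<d}\xi_{i+1}t^i/i!$.

(b) Rescale $e$ so that $\|e(0)\|=1$, and let $J$ be the integral. Then $e^{-\ell T}\le\|e(t)\|\le e^{\ell T}$. The set where $a_{kj}\ge\mu/(2T)$ has measure at least $\mu/2$. Divide $[0,T]$ into intervals of equal length $h\le1$. One of them, $[\tau,\tau+h]$, meets this set in measure at least $\mu h/(2T)$. By Markov's inequality, $|Ce|=O(J/h)$ on half of the intersection. Since $Ce(t)=Ce^{S(t-\tau)}e(\tau)+O(h^d)$, part (a) gives $e^{-\ell T}\le\|e(\tau)\|=O(J/h^d+h)$. Fixing $h$ small bounds $J$ from below.
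\end{proof}

\section{Main Result}
\subsection{The control law}
The controller is built from two operations, \emph{calls} and \emph{rounds}. Within an operation, time is counted from its beginning.

A \emph{call} lasts $T$. Agent $k$ chooses an amplitude $q_k\ge0$, applies $u_k=3\ell q_ke^{3\ell t}C^T$, and reads $m_k=\int_0^T|\nu_k|$. Calls allow the agents to take common decisions, at the cost of increasing their disagreement.

\begin{lemma}\label{Lcall}
There are two anonymous procedures, each made of a fixed number of calls, with the following properties.

\emph{Poll.} Let $M\ge1$ be given. Suppose that each agent holds a bit and a number $R_k>0$, with $D\le R_k\le MR_j$ for all $j,k$. After the poll every agent knows whether some bit was $1$. The inequalities hold again once all the $R_k$ are multiplied by a known common constant.

\emph{Gauge.} If $D=D_0$ at the beginning, then at the end all agents hold the same number $R$, and $D\le R\le c_1D_0$.

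During a poll, $D$ and the inputs are $O(\max_kR_k)$. During a gauge they are $O(D_0)$. All constants depend only on the data and, for the poll, on $M$.
\end{lemma}
\begin{proof}
Consider one call. Let $\pi_k=q_k(e^{3\ell t}-1)$, and let $\bar w_k$ be the free solution from $w_k(0)$. We have $\pi_k(t')\le e^{-3\ell(t-t')}\pi_k(t)$ for $t'\le t$, so Gronwall's inequality gives
\[
\|w_k-\bar w_k-C^T\pi_k\|\le\ell\!\int_0^t\! e^{\ell(t-t')}\pi_k(t')dt'\le\frac{\pi_k}2 .
\]
Hence, for all $k,j$,
\[
\nu_k\ge\tfrac12a_{kj}\pi_j-\tfrac32N\pi_k-Ne^{\ell T}D(0).
\]
On a persistent edge, $\int a_{kj}\pi_j\ge3q_j\int a_{kj}\,t\,dt\ge\frac32\mu^2q_j$. Thus, for some $c_0\ge1$,
\begin{align}
m_k,\ D(t)&\le c_0\big(D(0)+\max_jq_j\big),\label{call1}\\
q_j&\le c_0\big(m_k+q_k+D(0)\big),\label{call2}
\end{align}
the latter for persistent $(k,j)$. If all amplitudes vanish, Lemmas \ref{Lbal}(c) and \ref{Lobs}(b) also give $D(0)\le c_0\max_km_k$, after enlarging $c_0$.

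A poll consists of $N-1$ calls. Let $H=c_0M(c_0+2)$. An agent uses $q_k=HR_k$ if its bit is $1$, and $q_k=0$ otherwise. It sets its bit to $1$ if $m_k>c_0R_k$, and then multiplies $R_k$ by $c_0(1+HM)$. By (\ref{call1}), this restores $D\le R_k$, and no bit changes if all bits are $0$. If both values are present, a persistent edge leads from an agent with bit $1$ to one with bit $0$, and the latter switches by (\ref{call2}).

A gauge begins with a call of zero amplitudes, after which $r_k:=m_k$. We claim that after $i\le N$ calls there is a constant $M_i\ge1$ such that $D$ and all the $r_k$ are at most $M_iD_0$, while $r_k\ge D_0/M_i$ for at least $i$ agents. This holds with $M_1=c_0$. In the next call use $q_k=2c_0M_i^2r_k$ and replace $r_k$ by $m_k+q_k$. No $r_k$ decreases, and the upper bounds follow from (\ref{call1}). If some agents violate the lower bound, (\ref{call2}) gives $r_k\ge M_iD_0$ for one of them. This proves the claim.

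After $N$ calls, $r_k=0$ if and only if $D_0=0$, in which case all agents set $R=0$. Otherwise let $R_k=2^{n_k}$, with $n_k$ the least integer such that $R_k\ge M_N^2r_k$. These numbers are admissible for polls with $M=2M_N^2$, and the exponents differ by at most $n^*=\lceil\log_2M\rceil$. One poll for each residue modulo $2n^*+1$ tells everybody which residues the exponents have. Each residue has one representative in $[n_k-n^*,n_k+n^*]$, so every agent finds $\max_jn_j$. Take $R$ to be $2^{\max_jn_j}$ times the factor accumulated in these polls.
\end{proof}

A \emph{round} lasts $2T$. It has a scale $R>0$ and an accuracy $\eps$, with $1/\eps$ an integer. Set
\[
\delta=\eps^{d+1},\quad b=\delta^d,\quad\eta=b\,\delta^6,\quad\Xi=5e^{2\ell T},
\]
and let $g=\eta^{-3}$ on $[0,T]$ and $g=0$ on $(T,2T]$. Every agent starts as a \emph{source} or as a \emph{listener}, and a listener may become a \emph{holder}. Agent $k$ has a state $p_k\in\Real^d$, with $p_k(0)=0$, and applies
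\begin{equation}\label{law}
\begin{aligned}
\dot p_k&=gC^T\nu_k-\lambda_kp_k,\\
u_k&=gC^T\nu_k-\lambda_kp_k+C^T\dot\theta_k,
\end{aligned}
\end{equation}
where
\[
\begin{array}{l|ccc}
&\text{source}&\text{holder}&\text{listener}\\\hline
\lambda_k&1/\eta&1/\eps&0\\
\theta_k&R\eta\sin(t/\eta^5)&0&0
\end{array}
\]
The interval $[0,T]$ is divided into slots of length $\delta$. At the end of a slot $[\tau,\tau+\delta]$, a listener looks for $\xi\in bR\,\mathbb Z^d$, with $\|\xi\|\le\Xi R$, such that the two inequalities
\begin{equation}\label{test}
|\nu_k(t)|\ge\eps\eta R,\quad|Cp_k(t)-Ce^{S(t-\tau)}\xi|\le bR/\eps
\end{equation}
hold together on a subset of the slot of measure at least $\eps\delta$. If there is no such $\xi$, it resets $p_k^+=0$. Otherwise it \emph{adopts} the lexicographically first one: it sets $p_k^+=p_k-\xi$ and is a holder for the rest of the round.

Each agent also stores a label and the number $n_{\rm c}$ of labels in use, both equal to $1$ at $t=0$. Agents with the same label form a \emph{class} and are called \emph{twins}. The controller repeats the following \emph{cycle}, in which $L=N^4$ and the parameters $G,\kappa,\eps_1,\dots,\eps_L,\varpi$ are yet to be fixed.
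\begin{enumerate}
\item Run a gauge, obtaining $R$.
\item Run a \emph{sweep} of $L$ rounds, the $n$-th with accuracy $\eps_n$ and scale $G^{n-1}R$. The sweep is divided into $N^2$ \emph{blocks}, each block into $N$ \emph{attempts}, and each attempt into $N$ rounds. In the first round of the $i$-th attempt of a block, the sources are the agents with label $\min\{i,n_{\rm c}\}$. In its other rounds they are the sources and holders of the preceding round.
\item Run a gauge, obtaining $R'$. If $R'\le c_1\kappa R$, the cycle has \emph{succeeded} and ends.
\item Otherwise the cycle has \emph{failed}, and the labels are updated as described next.
\end{enumerate}
During the sweep each agent keeps a \emph{record}. It lists the times of its adoptions, the vectors $\xi/R$ adopted, and the values of $R^{-1}\int_0^t\nu_k$ at the multiples of $\varpi$, rounded down to multiples of $\varpi$. We shall see that $|\nu_k|\le NG^LR$, so records range in a fixed finite set. In step 4 the agents run one poll for each possible pair (label, record), in a fixed order and starting from $R_k=R'$, to learn which pairs occur. The new label of an agent is the rank of its pair among these, and $n_{\rm c}$ is their number.

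If a gauge returns $0$, consensus is exact and the inputs are zero from then on. By Lemma \ref{Lcall}, all agents always execute the same step. Between scheduled instants the equations for $w_k$ and $p_k$ are globally Lipschitz, so the solution exists and is unique.

\subsection{Consensus at any rate}
\begin{proposition}\label{main}
For all data $(N,d,\ell,T,\mu_0)$ and every $\alpha>0$, there are parameters of the above anonymous controller and a constant $c$ such that
\begin{equation}\label{est}
D(t)+\max_k\|u_k(t)\|\le c\,e^{-\alpha t}D(0),\qquad t\ge0,
\end{equation}
for all initial states of the agents and all $\phi$ and weights satisfying Assumptions \ref{A1}--\ref{A3} with these data. $\triangleleft$
\end{proposition}

Suppose in addition, as in \cite{CMI}, that (\ref{agent}) is input-to-state stable relative to a compact invariant set $W$. Using that property on $[0,t/2]$ and on $[t/2,t]$, together with (\ref{est}), gives a class-$\mathcal{KL}$ bound on the distance of the agents from $\{w_1=\dots=w_N\in W\}$.

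The proof rests on a lemma about one round. Given free solutions $\omega_1,\dots,\omega_r$, called \emph{templates}, we say that a set of points \emph{matches} them within $\rho$ at time $t$ if its Hausdorff distance from $\{\omega_1(t),\dots,\omega_r(t)\}$ is at most $\rho$.

\begin{lemma}\label{Lround}
There are $G\ge1$ and $\eps^\star\in(0,1)$, depending only on the data, such that the following holds for every round with $\eps\le\eps^\star$ and $D(0)\le R$.

(i) $D\le GR$ and $\|p_k\|\le GR$ throughout the round.

(ii) Suppose moreover that, for some $r\le N$ templates:
\begin{itemize}
\item[H1] twins $k,k'$ always have the same role, and $\|p_k-p_{k'}\|\le\eta R$;
\item[H2] every class contains $r$ agents whose mutual distances remain at least $\sqrt\eps R$;
\item[H3] there are sources, and the states of each class of sources match the templates within $\eta R$ at $t=0$.
\end{itemize}
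Then the states of each class of sources or holders match the templates within $\sqrt\eps R$ at $t=2T$. If there are listeners at $t=0$, at least one of them adopts. If there are none, $D(2T)\le\sqrt\eps R$.
\end{lemma}

\begin{proof}
Subtract from all states the free solution issued from $w_1(0)$, and divide by $R$. The nonlinearity becomes time-varying, keeps its Lipschitz constant and vanishes at $0$. We may therefore assume $R=1$, $\|w_k(0)\|\le1$ and $\|s(w)\|\le\ell\|w\|$. Constants in $O(\cdot)$ depend only on the data, and $\eps^\star$ is reduced whenever needed.

Put $z_k=w_k-C^T\theta_k$ and $\zeta_k=Cz_k$, and call $x_k=z_k-p_k$ the \emph{anchor} of agent $k$. The functions $z_k$ are continuous, and between resets
\begin{equation}\label{coord}
\dot x_k=s(w_k),\qquad\dot\zeta_k=g\nu_k+f_k,
\end{equation}
with $f_k=Cs(w_k)-\lambda_kCp_k$. An adoption replaces $x_k$ by $x_k+\xi$.

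The oscillation invalidates the usual maximum principle for the $\zeta_k$, so we use a substitute. For an absolutely continuous function $Y(t)$, let
\[
V=\max_I\Big\{\sum_{k\in I}(\zeta_k-Y)-\eta|I|(2N-|I|)\Big\},
\]
where $I$ ranges over all sets of nodes, including the empty one. Then $V\ge0$ and $\zeta_k\le Y+V+2N\eta$ for all $k$. Removing a node from a maximising set $I$, or adding one, shows that
\begin{equation}\label{gap}
\begin{aligned}
\zeta_k-Y&\ge\eta(2N-2|I|+1)>0,&&k\in I,\\
\zeta_j-Y&\le\eta(2N-2|I|-1),&&j\notin I.
\end{aligned}
\end{equation}
This gap of $2\eta$ implies $y_k\ge y_j$ for $k\in I$, $j\notin I$. By Lemma \ref{Lbal}(b), almost everywhere
\begin{equation}\label{barrier}
\dot V\le\sum_{k\in I}\big(Cs(w_k)-\dot Y-\lambda_kCp_k\big).
\end{equation}
The same argument applies with all signs reversed.

\emph{Step 1: boundedness.} Let $t_0$ be $0$ or an adoption time. Suppose that at $t_0$ all the $z_k$, and the anchors of sources and holders, have norm at most $\rho_0$, with $\rho_0\ge1$. Put $\rho=\rho_0e^{2\ell(t-t_0)}$ until the next adoption.

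As long as all $\|w_k\|\le2\rho$, we have $\|s(w_k)\|\le\dot\rho$. Those anchors then remain bounded by $\rho$. So do the components $2,\dots,d$ of each $z_k$, because $-\lambda_kp_k$ pulls $z_k$ towards $x_k$. Take $Y=\rho$. Then $V(t_0)=0$, and (\ref{gap}) gives $\lambda_kCp_k\ge0$ for $k\in I$. By (\ref{barrier}), $V$ remains $0$. Using both signs, we get $\|z_k\|\le\rho+2N\eta$. Hence $\|w_k\|<2\rho$, and the bounds persist.

The anchor of a listener equals $z_k$ at the start of each slot, so its norm is at most $\rho+1$. After an adoption we can restart with $\rho_0=\rho+1+\Xi$. There are at most $N$ restarts, which proves (i) with $G=4e^{4\ell T}(1+N(1+\Xi))$. Up to the first adoption, $\|w_k\|\le2e^{2\ell T}$ on $[0,T]$.

From now on assume H1--H3, so that $\|\omega_i(t)\|\le2e^{\ell t}$. By H1, twins adopt simultaneously. Call an adoption \emph{correct} if, just after it, the anchors of the class match the templates within $c_2\eps$. The constant $c_2\ge1$ is fixed in Step 4 from the data alone. Steps 2 and 3 concern any interval $[0,t^*]$ such that all adoptions before $t^*$ are correct.

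\emph{Step 2: sources and holders keep their templates.} Pair each source with the templates within $\eta$ of it at $t=0$, and each holder with those within $c_2\eps$ of its anchor just after adoption. We claim that for every such pair $(k,i)$, while $k$ has that role,
\begin{equation}\label{keep}
\|x_k-\omega_i\|=O(1/\lambda_k),\qquad\int\|p_k\|=O(1/\lambda_k).
\end{equation}
We use one argument twice. First, $\mathcal A$ is the current set of sources and holders, and $\gamma=\eps$. Then $\mathcal A$ is the set of sources, and $\gamma=\eta$. In both cases $\lambda_k\ge1/\gamma$ on $\mathcal A$, and
\begin{equation}\label{others}
\int\sum_{k\notin\mathcal A}\lambda_k\|p_k\|=O(1).
\end{equation}
Indeed, this sum vanishes in the first case, and in the second it is bounded by the result of the first.

Let $P(t)=\int_0^t\sum_{k\in\mathcal A}\|p_k\|$. By (\ref{coord}) and Gronwall's inequality, there is a constant $c_3$ such that all pairs with $k\in\mathcal A$ satisfy
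\[
\|x_k-\omega_i\|\le\beta(t):=c_3(\gamma+P(t)).
\]
Take $Y=\max_iC\omega_i+\beta$. As $\beta$ is nondecreasing, $-\dot Y\le O(1)$. For $k\in\mathcal A$ we have $Cx_k\le Y$, hence $Cp_k\ge\zeta_k-Y$. It follows from (\ref{gap}) and (\ref{barrier}) that
\[
\frac1\gamma\sum_{k\in\mathcal A}(\zeta_k-Y)^+\le-\dot V+O(1)+\sum_{k\notin\mathcal A}\lambda_k\|p_k\|.
\]
Since $V(0)=O(1)$, (\ref{others}) gives $\int\sum_{\mathcal A}(\zeta_k-Y)^+=O(\gamma)$.

Now fix $t$ and $k\in\mathcal A$. The class of $k$ contains an agent $k'$ paired with a template whose output is largest at time $t$. Thus $Cx_{k'}\ge Y-2\beta$, and H1 yields
\[
Cp_k\le Cp_{k'}+\eta\le(\zeta_{k'}-Y)^++2\beta+\eta .
\]
A template with smallest output gives the symmetric lower bound. The other components of $p_k$ decay at rate $\lambda_k$ from bounded values, so their integrals are $O(\gamma)$. Altogether $P(t)\le O(\gamma)+O(1)\int_0^tP$. Hence $P$ and $\beta$ are $O(\gamma)$, which proves (\ref{keep}). In particular, $\int|f_k|=O(1)$ for all agents.

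\emph{Step 3: large measurements occur near the templates.} In this step $t^*\le T$, so $g=\eta^{-3}$. Let $\Sigma$ be the set of sources and $Q=\sum_{k,j}a_{kj}(y_j-y_k)^2$. Integrate the derivative of $\frac12\sum_k\zeta_k^2$, using $\zeta_k=y_k-\theta_k$, identity (\ref{breg}) with $F(y)=y^2/2$, and Lemma \ref{Lbal}(a). This gives
\begin{equation}\label{energy}
\int Q\le O(\eta^3)+2\eta\sum_{k\notin\Sigma}\int|\nu_k|.
\end{equation}
Since $\nu_k^2\le NQ$, the Cauchy--Schwarz inequality implies
\begin{equation}\label{L2}
\int\nu_k^2=O(\eta^2)\qquad\text{for all }k.
\end{equation}

We repeat the computation with a function that is affine near the templates. Let $U_t$ be the union of the intervals $[C\omega_i(t)-b,C\omega_i(t)+b]$. Define a convex, continuously differentiable $F_t$ by $F_t(0)=F_t'(0)=0$, with $F_t''=0$ on $U_t$ and $F_t''=1$ elsewhere. The intervals move at bounded speed, so $F_t(y)$ is Lipschitz in $t$, uniformly for bounded $y$. Integrating the derivative of $\sum_kF_t(\zeta_k)$ gives
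\[
-\int\sum_kF_t'(\zeta_k)\nu_k\le O(\eta^3).
\]
By (\ref{keep}) and Markov's inequality, outside a set of times of measure $O(\eta/b)=O(\delta^6)$, every source has $\zeta_k$ within $b/2$ of some $C\omega_i$. At those times $F_t'(\zeta_k)=F_t'(y_k)$ for all agents. At the remaining times these numbers differ by at most $\eta$. Using (\ref{L2}) and Cauchy--Schwarz on the exceptional set, we obtain
\begin{equation}\label{energy2}
-\int\sum_kF_t'(y_k)\nu_k\le O(\eta^2\delta^3).
\end{equation}

Say that agent $k$ is \emph{away} at time $t$ if $|y_k-C\omega_i|\ge2b$ for all $i$. Then $y_k$ is at distance at least $b$ from $U_t$, which has measure at most $2Nb$. Therefore $|F_t'(y)-F_t'(y_k)|\ge|y-y_k|/(2N+1)$ for every $y$. For this $k$, the brackets in (\ref{breg}) are at least $(y_j-y_k)^2/(4N+2)$. By (\ref{energy2}), the integral of $\nu_k^2$ over the times at which $k$ is away is $O(\eta^2\delta^3)$. Since $\delta\le\eps^2$,
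\begin{equation}\label{away}
{\rm meas}\{t:\ k\text{ is away},\ |\nu_k|\ge\eps\eta\}=O(\delta^3/\eps^2)\le\frac{\eps\delta}2 .
\end{equation}

\emph{Step 4: all adoptions are correct.} Let $k$ be a listener in the slot $[\tau,\tau+\delta]$, and put $\xi_i=\omega_i(\tau)-w_k(\tau)$. Since $Sp_k=0$, we have $\dot x_k=Sx_k+B\phi(w_k)$, with $x_k(\tau)=w_k(\tau)$. Taylor's formula gives, on the slot,
\begin{equation}\label{taylor}
y_k-C\omega_i=Cp_k-Ce^{S(t-\tau)}\xi_i+O(b).
\end{equation}
Suppose that $k$ adopts $\xi$ at $t^*=\tau+\delta$, all earlier adoptions being correct. By (\ref{away}), for some $i$ both (\ref{test}) and $|y_k-C\omega_i|<2b$ hold on a set of measure at least $\eps\delta/(2N)$. On that set $|Ce^{S(t-\tau)}(\xi-\xi_i)|\le2b/\eps$. Lemma \ref{Lobs}(a) gives
\[
\|\xi-\xi_i\|\le c_d\,\frac{2b}{\eps}\Big(\frac{2N}{\eps\delta}\Big)^{d-1}=2c_d(2N)^{d-1}\eps .
\]
During the slot $x_k$ and $\omega_i$ move by $O(\delta)$. The new anchor is thus within $c_2\eps$ of $\omega_i(t^*)$, where $c_2:=2c_d(2N)^{d-1}+1$.

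This applies to every member of the adopting class. By H1 and H2, $r$ of the new anchors are at mutual distances at least $\sqrt\eps-\eta>2c_2\eps$. They lie near $r$ different templates, that is, near all of them. The adoption is correct, and by induction so are all adoptions.

Hence (\ref{keep}) holds on $[0,2T]$, and Step 3 holds on $[0,T]$. On $(T,2T]$ the states $p_k$ of sources and holders decay at rate at least $1/\eps$. So $\|w_k(2T)-\omega_i(2T)\|=O(\eps)\le\sqrt\eps$ for all pairs $(k,i)$, which is the first claim of (ii).

\emph{Step 5: some listener adopts.} Suppose that there are listeners and that none adopts. Take an edge $(k,j)$, persistent in $[0,T]$, from a source $j$ to a listener $k$. Then
\[
y_j-y_k=\zeta_j-\zeta_k+\eta\sin(t/\eta^5).
\]
By (i) and (\ref{coord}), $\zeta_j-\zeta_k$ has derivative $O(\eta^{-3})$, so it varies by $O(\eta^2)$ over one period of the sine. Choose $\chi>0$, depending only on $\mu/T$, so that the sine spends at most a fraction $\mu/(4T)$ of its period in any interval of length $4\chi$. Then $|y_j-y_k|\ge\chi\eta$ on $[0,T]$ outside a set of measure at most $\mu/2$. Therefore $\int Q\ge\chi^2\eta^2\mu/2$.

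By (\ref{energy}), some listener, again denoted by $k$, has $\int|\nu_k|\ge c_4\eta$, with $c_4>0$ independent of $\eps$. Let $E$ be the set of times in $[0,T]$ at which $|\nu_k|\ge\eps\eta$. By (\ref{L2}),
\[
c_4\eta\le\eps\eta T+O(\eta)\,({\rm meas}\,E)^{1/2},
\]
so ${\rm meas}\,E$ is bounded below independently of $\eps$. Remove the set in (\ref{away}) and distribute the rest among the $T/\delta$ slots and the $r$ templates. For small $\eps$ we find a slot and an index $i$ such that $|\nu_k|\ge\eps\eta$ and $|y_k-C\omega_i|<2b$ on a subset of the slot of measure at least $\eps\delta$. By Step 1, $\|\xi_i\|\le4e^{2\ell T}$. By (\ref{taylor}), a point of $b\mathbb Z^d$ nearest to $\xi_i$ passes the test (\ref{test}), a contradiction.

\emph{Step 6: all agents are sources.} Now (\ref{energy}) reads $\int Q=O(\eta^3)$. Choose for each $k$ a template $\omega_{i(k)}$ paired with it. By (\ref{keep}),
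\[
\int_0^Ta_{kj}|C\omega_{i(j)}-C\omega_{i(k)}|=O(\eta).
\]
Lemma \ref{Lobs}(b), applied along persistent edges, shows that all the $\omega_{i(k)}$ are within $O(\eta)$ of each other at $t=0$, hence also at $t=2T$. By Step 4, $D(2T)=O(\eps)\le\sqrt\eps$.
\end{proof}

\medskip
\noindent\emph{Proof of Proposition \ref{main}:}
Take $G$ and $\eps^\star$ from Lemma \ref{Lround}. By part (i) and induction, every round of a sweep starts with $D$ at most its scale. Thus $D\le G^LR$ and $|\nu_k|\le NG^LR$ during any sweep.

The duration $T_{\rm c}$ of a successful cycle depends only on the data. Put
\[
\kappa=e^{-\alpha T_{\rm c}}/c_1^2,\qquad\Gamma=4e^{2\ell LT},\qquad\Lambda=2\Gamma G^L.
\]
Write $\eta_n$ for the value of $\eta$ associated with $\eps_n$. Choose $\eps_L,\eps_{L-1},\dots,\eps_1\le\eps^\star$, in this order, so that
\begin{equation}\label{chain}
G^L\sqrt{\eps_L}\le\kappa,\qquad\Lambda^2\sqrt{\eps_n}\le\eta_{n+1}.
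\end{equation}

If two twins $k,k'$ have equal records, they always have the same role and adopt the same vectors, and
\[
\Big|\int_0^t(\nu_k-\nu_{k'})\Big|\le(1+2NG^L)\varpi R
\]
throughout the sweep. The difference $p_k-p_{k'}$ solves a linear equation driven by $\nu_k-\nu_{k'}$, and at each reset it is either unchanged or set to zero. Between resets its derivative is $u_k-u_{k'}$. Integration by parts shows that we can fix $\varpi$ so small that equal records imply
\begin{equation}\label{twins}
\|p_k-p_{k'}\|\le\eta_1R,\qquad\Big\|\int_0^t(u_k-u_{k'})\Big\|\le\eta_1R .
\end{equation}
All parameters are now fixed.

\emph{We claim that if all twins have equal records, the sweep ends with $D\le\kappa R$.} In this case H1 holds in every round, by (\ref{twins}). For twins $k\ne k'$ put
\[
d_{kk'}=\|w_k-w_{k'}\|+\eta_1R,
\]
and let $e=w_k-w_{k'}-\int_0^t(u_k-u_{k'})$. Then $\|\dot e\|\le\ell(\|e\|+\eta_1R)$, and $\|e\|+\eta_1R$ is within a factor $2$ of $d_{kk'}$. Any two values of $d_{kk'}$ during the sweep therefore have ratio at most $\Gamma$.

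Associate with the block made of the rounds $n',\dots,n''$ the open interval $(\eta_{n'}/\Lambda,\ \Lambda\sqrt{\eps_{n''}})$. By (\ref{chain}), these $N^2$ intervals are disjoint. There are fewer than $N^2$ pairs of twins, so one interval contains none of the numbers $d_{kk'}(0)/R$. Fix the corresponding block. Every pair of twins is then either \emph{close} during the whole sweep or \emph{far} during the whole sweep, meaning respectively
\[
\|w_k-w_{k'}\|\le\eta_{n'}R,\qquad\|w_k-w_{k'}\|\ge G^L\sqrt{\eps_{n''}}R .
\]

In each class choose a maximal family of pairwise far agents. Let $r$ be the smallest size of these families, attained by a class $\mathcal C$. Then H2 holds throughout the block. The block contains an attempt whose initial sources are $\mathcal C$. Take as templates the free solutions through the states of the $r$ chosen members of $\mathcal C$ at the start of that attempt. By maximality, every other member of $\mathcal C$ is close to one of them, so H3 holds in its first round.

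By Lemma \ref{Lround}(ii) and (\ref{chain}), H3 passes from each round of the attempt to the next, and the set of sources grows until it contains all agents. In the last round of the attempt, say round $n$, there are no listeners. It ends with $D\le\sqrt{\eps_n}\,G^{n-1}R$.

If another attempt follows, it starts with $D\le\eta_{n+1}G^nR$. It satisfies H3 with a single template, and H2 is trivial for $r=1$. The same reasoning applies to it and to all later attempts. The sweep thus ends with $D\le\sqrt{\eps_L}\,G^LR\le\kappa R$, as claimed.

When the claim applies, the second gauge returns $R'\le c_1\kappa R$. In a failed cycle, therefore, two twins have different records, and step 4 increases the number of classes. Classes never merge, so at most $N-1$ cycles fail.

A successful cycle starting with $D=D_0$ ends with
\[
D\le R'\le c_1\kappa R\le e^{-\alpha T_{\rm c}}D_0 .
\]
By Lemmas \ref{Lcall} and \ref{Lround}(i), there are $\bar T$ and $\bar c\ge1$, depending only on the data and $\alpha$, such that every cycle lasts at most $\bar T$ and satisfies $D+\max_k\|u_k\|\le\bar cD_0$ throughout. Allowing for $N-1$ failed cycles and the current one, we obtain (\ref{est}) with $c=(\bar ce^{\alpha\bar T})^N$. \hfill$\blacksquare$

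\subsection{The role of balance}
Without Assumption \ref{A2} the result is false, even for controllers that are not anonymous and graphs that are complete in the average. We call a decentralised controller \emph{well posed} if its inputs are locally integrable and, for all weights, a closed-loop solution exists and every solution on a compact interval can be continued indefinitely.

\begin{proposition}\label{neg}
Let $N\ge3$ and $\phi(w)=\ell B^Tw$, with $e^\ell>16N$. For every well-posed decentralised controller there are weights in $[0,1]$, with $\int_t^{t+N+1}a_{kj}\ge1/8$ for all $t\ge0$ and $k\ne j$, and a closed-loop solution along which $\max_{j,k}|y_j-y_k|$ is unbounded. $\triangleleft$
\end{proposition}
\begin{proof}
Take $w_k(0)=v_k(1,\ell,\dots,\ell^{d-1})^T$, with $v\in\Real^N$. For fixed inputs, $y_k$ depends on $v$ only through the term $e^{\ell t}v_k$. We construct nested closed cubes $\mathcal K_n\subset\Real^N$, with centre $v^n$ and radius $\rho_n=(16N)^{-n}$, starting from $v^0=0$. For each $v\in\mathcal K_n$ we also construct weights and a solution on $[0,n)$, extending the earlier ones, whose measurements and inputs do not depend on $v$.

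On $[n,n+1)$ only the agent $k\equiv n\pmod N$ receives information. The others measure zero, so their inputs are already determined. Pick two of them, $i$ and $j$, ordered so that for $v=v^n$ we have $y_i\ge y_j$ on a set $E\subset[n,n+1)$ of measure at least $1/2$. Obtain $v^{n+1}$ by adding $\rho_n/2$ to the $i$-th component of $v^n$. Then $\mathcal K_{n+1}\subset\mathcal K_n$. For $v=v^{n+1}$, set all $a_{kl}$, $l\ne k$, equal to $1/2$ on $E$ and to $0$ off $E$, and continue the solution.

Keep the resulting inputs and let $v\in\mathcal K_{n+1}$. On $E$, the sum (\ref{nu}) changes by at most $(N-1)\rho_{n+1}e^{\ell t}$, while
\begin{equation}\label{sep}
y_i-y_j\ge(8N-2)\rho_{n+1}e^{\ell t}.
\end{equation}
At each time in $E$, one of $|y_i-y_k|$ and $|y_j-y_k|$ is therefore at least $(4N-1)\rho_{n+1}e^{\ell t}$. A measurable change of the corresponding weight, by less than $1/4$, restores the value of $\nu_k$. This completes the induction, with all $a_{kl}\in[1/4,3/4]$ on $E$.

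For the point common to all the cubes, the weights have the stated integrals, and (\ref{sep}) is unbounded because $e^\ell>16N$.
\end{proof}

\section{Conclusions}
On balanced networks, connectivity in the average is enough to synchronize fully actuated Lipschitz agents in prime form at any exponential rate, whatever their Lipschitz constant. Identical deterministic controllers, each reading one sum of relative outputs, achieve this with no dwell time and even if no topology is ever connected. On general directed networks, sufficiently unstable agents defeat every well-posed decentralised controller. The construction uses a common clock and exact measurements. It remains open whether these can be dispensed with, and how small the gains can be made.

\end{document}
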